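# The Communication Price of Fairness-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware federated learning (FAFL) minimizes the largest weighted average of the client losses over a set of admissible weights. Its original convergence theorem requires $O(\epsilon^{-2})$ rounds and shows no gain from local steps. The best general guarantee after $T$ rounds, $O(L_1R^2/T^2)$, shows none either. We prove that with $\kappa$ local steps per round and messages of nearly linear size, the minimax error in high dimension is, up to absolute constants,
$$\frac{L_1R^2}{\kappa^2T^2}+\frac{\delta R^2}{T^2}+\min\Big\{\frac{L_1R^2}{T^2},\ \frac{\chi\sigma R}{T}\Big\}.$$
Here $L_1$ is the smoothness, $R$ is the radius of the domain, $\delta$ is the Hessian dissimilarity, $\sigma^2$ bounds the covariance of the client gradients, and $\chi$ is the radius of the weight set. The last term is the price of fairness and vanishes for the average loss. It persists for every randomized protocol in which each client receives $o(d^2/\log^2d)$ bits per round, even when uploads are unlimited and the client losses differ only by linear functions. Our algorithm reduces this term as the bandwidth grows and removes it with about $d^2\log d$ bits.

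## 1 Introduction

Communication is the scarce resource in federated learning, and clients take local steps in order to save it. For the average of smooth convex losses, the saving is well understood. Control variates cancel the differences between client gradients, after which only differences in curvature matter (Shamir et al., 2014; Karimireddy et al., 2020; Tovmasyan et al., 2026). If the Hessians differ by at most $\delta$, the optimal error with enough local work is of order $\delta R^2/T^2$ (Arjevani and Shamir, 2015; Kovalev et al., 2022).

A small average loss can hide poor performance on some clients. The paper *Fairness-Aware Federated Learning* (Anonymous) therefore minimizes a worst-case weighted loss. Its main theorem shows that the local gradient method `rFedFair` reaches error $\epsilon$ in $O(\epsilon^{-2})$ rounds, with a bound that worsens as $\kappa$ grows. Local methods for related objectives were developed by Deng et al. (2020), Yu et al. (2023), Guo and Yang (2024), and Rahimi and Kalogerias (2026).

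The strongest general guarantee we know is that of Lan and Zhang (2022), who build on Nesterov (2004). They obtain error $O(L_1R^2/T^2)$ and show that it is optimal for unrelated clients. They also obtain a $1/T$ rate for structured nonsmooth losses with proximal oracles. Neither rate improves when the clients resemble one another.

We ask whether similarity helps a fair objective as much as it helps the average. The answer depends on the bandwidth, because the correct control variate depends on the worst-case weights, and those weights change while a client works locally. Our contributions are the following.

- **A faster algorithm.** We obtain error $O(L_1R^2/(\kappa T)^2+\delta R^2/T^2+\chi\sigma_{k+1}R/T)$ when the server transmits $k$ principal directions of the gradient covariance. Here $\sigma_{k+1}^2$ bounds its next eigenvalue (Theorem 1).
- **A lower bound in bits.** The last term is necessary for arbitrary randomized protocols of limited bandwidth, even when $\delta=0$ (Theorem 2). Counting oracle calls alone cannot show this, since the term disappears when messages are long.
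- **The minimax rate.** The bounds match up to absolute constants on each side of a bandwidth threshold at about $d^2$ bits (Theorem 3).

Several ingredients come from earlier work. The outer loop is an accelerated proximal extragradient method (Monteiro and Svaiter, 2013), which Kovalev et al. (2022) used for similar clients. For $k=0$, apart from constraints and rounding, the upper bound also follows by combining their method with the smoothing of Nesterov (2005). Treating a low-rank part of a bilinear coupling exactly is an idea used for matrix games by Karmarkar et al. (2025).

The closest lower bound in form is that of Ouyang and Xu (2021). It concerns methods that access the coupling through matrix-vector products, whereas our server sees the entire matrix. Our construction joins hidden chains (Woodworth et al., 2018) with pointer chasing (Nisan and Wigderson, 1993). Like the memory lower bounds of Marsden et al. (2022), it exploits the incompressibility of a random matrix.

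Sections 2 and 3 describe the model and the objective. Section 4 gives the algorithm, Section 5 states the results, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** The parameter domain is the Euclidean ball $\mathcal W=\{\omega\in\mathbb R^d:\|\omega\|\le R\}$. Client $i\in[n]$ has an empirical loss $f^i$ and a public weight $p_i>0$, with $\sum_ip_i=1$. For $a\in\mathbb R^n$, write $\mathbb E[a_i]=\sum_ip_ia_i$ and $\|a\|_{\mathbb E}^2=\mathbb E[a_i^2]$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

**Federated learning scenario.** The server holds no data. A *protocol of bandwidth $b$* runs for $T$ rounds, each with three stages.

1. The server sends each client a string of $b$ bits. Different clients may receive different strings.
2. Each client makes up to $\kappa$ adaptive queries $\omega\mapsto(f^i(\omega),\nabla f^i(\omega))$ at points of $\mathcal W$.
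3. Each client uploads an arbitrary message.

The server then outputs a point of $\mathcal W$. All parties have shared randomness and unlimited memory and computation. Allowing unlimited uploads strengthens the lower bounds. Our algorithm uploads at most $d+1$ real numbers per client per round.

## 3 Fairness-Aware Federated Learning

### 3.1 Problem formulation

**Definition 1 (FAFL; Anonymous).** Given $\alpha_i\in[p_i,1]$, let
$$Q=\{q\in\mathbb R^n:\mathbb E[q_i]=1,\ 0\le q_i\le1/\alpha_i\},\qquad f_q=\mathbb E[q_if^i].$$
The objective is $F=\max_{q\in Q}f_q$, and $F^*=\min_{\mathcal W}F$.

We call $(p,\alpha)$ the *profile* and put $\alpha_{\min}=\min_i\alpha_i$. The *radius* of the profile is
$$\chi=\max_{q\in Q}\|q-\mathbf 1\|_{\mathbb E}\le\sqrt{1/\alpha_{\min}-1}.$$
The usual average objective has $\chi=0$. The linearization of $f_q$ at $\omega$ is denoted by $\ell_q^\omega(u)=f_q(\omega)+\langle\nabla f_q(\omega),u-\omega\rangle$.

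### 3.2 Connection to gradient covariance

Define $s_i(\omega)=\nabla f^i(\omega)-\sum_jp_j\nabla f^j(\omega)$ and $\Sigma(\omega)=\mathbb E[s_i(\omega)s_i(\omega)^\top]$. Changing the weights from $q'$ to $q$ changes the gradient by $\mathbb E[(q_i-q_i')s_i]$. The spectrum of $\Sigma$ controls how much of this change lies outside a few directions.

**Lemma 1.** *Let $P$ project onto $k$ leading eigenvectors of $\Sigma(\omega)$, and suppose the remaining eigenvalues are at most $\sigma^2$. For all $q,q'\in Q$, $w\in\mathbb R^d$ and $\mu>0$,*
$$\big|\mathbb E[(q_i-q_i')\langle(I-P)s_i(\omega),w\rangle]\big|\le\frac\mu4\|q-q'\|_{\mathbb E}^2+\frac{\sigma^2}{\mu}\|w\|^2 .$$

## 4 The Proposed Algorithm

The server asks one fixed client, say client 1, to minimize its own loss plus a correction. An ordinary control variate is a linear correction. Ours also describes how the worst-case weights react along $k$ directions.

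The parameters are a rank $0\le k\le d$, a number of iterations $N$, and positive numbers $\beta,\mu,\nu,\varrho$. Let $\theta_1=1$, and define $\theta_t\in(0,1)$ by $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$. This sequence decreases and satisfies $\theta_t\le2/(t+1)$. Put $\mu_t=\mu\theta_t^2/\theta_N^2\ge\mu$. Let $[\omega]$ denote a nearest point to $\omega$ in a fixed $\varrho$-net of $\mathcal W$.

At iteration $t$, the server holds a model $x_{t-1}$ and weights $\bar q=q^{t-1}$, and it collects the losses and gradients at a point $y$. Let $P$ project onto $k$ leading eigenvectors of $\Sigma(y)$, and put
$$s_i=s_i(y),\qquad c_i=f^i(y)-(1-\theta_t)f^i(x_{t-1}),\qquad g=\nabla f_{\bar q}(y)-\nabla f^1(y).$$
The correction is the convex function
$$\psi(u)=\langle g,u-y\rangle+\max_{q\in Q}\Big\{\mathbb E\big[(q_i-\bar q_i)(c_i+\langle Ps_i,u-y\rangle)\big]-\frac{\mu_t}4\|q-\bar q\|_{\mathbb E}^2\Big\}.\tag{1}$$

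**Algorithm 1.** Start from $x_0=v_0=0$ and $q^0=\mathbf 1$. For $t=1,\dots,N$, with $\theta=\theta_t$:

1. The server broadcasts $y=[(1-\theta)x_{t-1}+\theta v_{t-1}]$ and collects all losses and gradients at $y$.
2. The server sends client 1 a convex function $\tilde\psi$ that, up to an additive constant, is within $\nu$ of $\psi$ on $\mathcal W$.
3. Client 1 uses local steps to find and upload $z\in\mathcal W$ such that, for all $u\in\mathcal W$,
$$\tilde\psi(z)\le\tilde\psi(u)+\langle\nabla f^1(z)+\beta(z-y),u-z\rangle+\tfrac\beta4\|z-y\|\,\|u-z\|.\tag{2}$$
4. The server broadcasts $x_t=[z]$ and collects all losses and gradients at $x_t$.
5. The server computes
$$q^t=\arg\max_{q\in Q}\Big\{f_q(x_t)-(1-\theta)f_q(x_{t-1})-\frac{\mu_t}2\|q-q^{t-1}\|_{\mathbb E}^2\Big\},$$
$$v_t=\arg\min_{v\in\mathcal W}\Big\{\max_{q\in Q}\ell_q^{x_t}(v)+\beta\theta\|v-v_{t-1}\|^2\Big\}.$$

The output is $x_N$.

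Condition (2) says that $z$ is nearly stationary for $f^1+\tilde\psi+\frac\beta2\|\cdot-y\|^2$. As in Lan and Zhang (2022), the server uses the individual uploads, whereas `rFedFair` needs only their average.

## 5 Theoretical Results

### 5.1 Convergence analysis

We keep the two assumptions of the original theorem.

**Assumption 1.** Each $f^i$ is convex and has an $L_1$-Lipschitz gradient on $\mathcal W$, where $L_1>0$.

**Assumption 2.** $\|\nabla f^i\|\le L_2$ on $\mathcal W$ for every $i$.

**Measures of heterogeneity.** Let $\delta$ be a common Lipschitz constant of the maps $\nabla f^i-\nabla f^j$. Let $\sigma_j^2$ bound the $j$-th largest eigenvalue of $\Sigma(\omega)$ on $\mathcal W$, and put $\sigma_{d+1}=0$. These definitions impose no further restriction, since we may always take $\delta\le L_1$ and $\sigma_j\le L_2/\sqrt j$.

Define
$$\varepsilon_k(T)=\frac{L_1R^2}{\kappa^2T^2}+\frac{\delta R^2}{T^2}+\frac{\chi\sigma_{k+1}R}{T},$$
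$$A=1+\frac{\sigma_1RT}{\alpha_{\min}\varepsilon_k(T)},\qquad \iota=\log\Big(\frac{2d\kappa T}{\alpha_{\min}}\Big(1+\frac{L_2}{L_1R}\Big)\Big).$$
For a sufficiently large $C_0$, take $N=\lfloor T/C_0\rfloor$, $\varepsilon=\varepsilon_k(N)$, and
$$\beta=\frac{4\varepsilon N^2}{R^2},\qquad\mu=\frac\varepsilon{\chi^2},\qquad\nu=\frac\varepsilon N,\qquad\varrho=\frac{\nu}{L_2+3L_1R+4\beta R}.\tag{3}$$
If $\chi=0$, the value of $\mu$ is irrelevant. The next two lemmas implement steps 2 and 3.

**Lemma 2.** *With the parameters (3), a function $\tilde\psi$ as in step 2 can be encoded in $b_k$ bits, where*
$$b_k=C\big((k+1)d+k\min\{n,kA^4\}\big)\iota .$$

**Lemma 3.** *Client 1 can find a point satisfying (2) with $O(1+\sqrt{L_1/\beta})$ queries in $\mathcal W$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every profile, every $0\le k\le d$ and every $T\ge C_0$, Algorithm 1 is a deterministic protocol with at most $T$ rounds, $\kappa$ local queries per round and bandwidth $b_k$. Its output satisfies*
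$$F(x_N)-F^*\le C\Big(\frac{L_1R^2}{\kappa^2T^2}+\frac{\delta R^2}{T^2}+\frac{\chi\sigma_{k+1}R}{T}\Big).$$

The bound has no error floor from drift or smoothing, and it improves with $\kappa$. It is of smaller order than $L_1R^2/T^2$ whenever $\kappa\gg1$, $\delta\ll L_1$ and $\chi\sigma_{k+1}\ll L_1R/T$. For $k=0$, each message is a single vector. When $n\le d$, rank $k$ costs $O(k+1)$ vectors.

### 5.2 Lower bounds

The lower bounds require many clients. A *refinement* of a profile replaces each client $i$ by $J$ clients of weight $p_i/J$ and parameter $\alpha_i$, for some integer $J$. Let $\bar\chi$ be the supremum of the radii of all refinements. If every $\alpha_i$ equals $\alpha$, then $\bar\chi^2=1/\alpha-1$.

**Theorem 2.** *Every profile has a refinement, with $n_0$ clients say, for which the following holds. Let $L_1,\sigma,R>0$ and $T,\kappa\ge1$. Let $r$ be a multiple of $T+1$, let $d\ge2r$, and refine further to $n=2rn_0$ clients. Suppose that*
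$$b+d\le\frac{c\,rd}{T^6\log^2(n\kappa)}.\tag{4}$$
*For every protocol of bandwidth $b$, there are losses satisfying Assumption 1, with $\delta=0$, $\sigma_1\le\sigma$ and $\sigma_{r+1}=0$, on which its output $\hat\omega$ satisfies*
$$F(\hat\omega)-F^*\ge c\min\Big\{\frac{L_1R^2}{T^2},\frac{\bar\chi\sigma R}T\Big\}$$
*with probability at least $1/2$.*

For the average objective with $\delta=0$, a constant number of rounds gives error $O(L_1R^2/\kappa^2)$. The lower bound for a fair objective does not decrease with $\kappa$.

For a prescribed nonincreasing spectrum, Theorem 2 applies with $\sigma=\sigma_r$. Thus, when $n\le d$, messages of $k\ge1$ vectors reduce the relevant spectral value to about $\sigma_{k+1}$. They cannot reduce it below order $\sigma_r$ for some $r=\tilde O(kT^6)$.

We now state the matching rates. Fix a profile, numbers $L_1,\sigma,R>0$ and $0\le\delta\le L_1$, and integers $\kappa\ge1$ and $T\ge C_0$. Consider losses in dimension $d$ with these constants, with $\sigma_1\le\sigma$ and $L_2\le d$. The cap on $L_2$ serves only to bound the number of digits transmitted. Let $\mathcal E(d,b)$ be the supremum, over refinements of the profile, of the minimax expected error of protocols of bandwidth $b$.

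**Theorem 3.** *Let $b=b(d)$. For all sufficiently large $d$, the following hold up to absolute constant factors.*

*(a) If $d\log d=o(b)$ and $b=o(d^2/\log^2d)$, then*
$$\mathcal E(d,b)\asymp\frac{L_1R^2}{\kappa^2T^2}+\frac{\delta R^2}{T^2}+\min\Big\{\frac{L_1R^2}{T^2},\frac{\bar\chi\sigma R}T\Big\}.$$

*(b) If $d^2\log d=o(b)$, then*
$$\mathcal E(d,b)\asymp\frac{L_1R^2}{\kappa^2T^2}+\frac{\delta R^2}{T^2}.$$

## 6 Conclusion

Local steps accelerate FAFL when the clients are similar, but less than they accelerate the average objective. We have determined the difference up to constants in high dimension and shown that it is caused by limited bandwidth.

For decaying spectra, our bounds leave a factor $\tilde O(T^6)$ between the eigenvalue indices. Our heterogeneity measures are uniform over $\mathcal W$, while the original theorem measures heterogeneity only at a minimizer. We have not treated partial participation or the cost of the server's computation, and we report no experiments.

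## References

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. *NeurIPS*, 2020.

Z. Guo and T. Yang. Communication-efficient federated group distributionally robust optimization. arXiv:2410.06369, 2024.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

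D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

G. Lan and Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

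N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

H. Rahimi and D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Technical report, 2008.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

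Y. Yu, S. P. Karimireddy, Y. Ma, and M. I. Jordan. Scaff-PD: Communication efficient fair and robust federated learning. arXiv:2307.13381, 2023.

## A Proof of Lemma 1

We have $\mathbb E[\langle(I-P)s_i,w\rangle^2]=w^\top(I-P)\Sigma(I-P)w\le\sigma^2\|w\|^2$. By Cauchy–Schwarz, the left side of the claim is at most $\sigma\|q-q'\|_{\mathbb E}\|w\|$. Young's inequality gives the result. ∎

## B Proof of Lemma 2

If $k$, $\sigma_1$ or $\chi$ is zero, then $\psi$ is affine and it suffices to send a rounding of $g$. Otherwise, write $P=EE^\top$, where $E$ has $k$ orthonormal columns. Put $\tilde s_i=E^\top s_i$ and $w=E^\top(u-y)$, so that $\|w\|\le2R$. Note that $\sigma_1R/\alpha_{\min}\le A\nu$.

**Dual form.** Dualize the constraint $\mathbb E[q_i-\bar q_i]=0$ in (1), and let $\eta_0$ be an optimal multiplier at $w=0$. Up to an additive constant, the maximum in (1) equals
$$\min_{\eta\in\mathbb R}\mathbb E\big[\gamma_i(\langle\tilde s_i,w\rangle-\eta)\big].\tag{B.1}$$
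Here $\gamma_i(0)=0$, and $\gamma_i'(a)$ is the projection of $o_i+2a/\mu_t$ onto $[-\bar q_i,1/\alpha_i-\bar q_i]$, with $o_i=2(c_i-\eta_0)/\mu_t$. Each $\gamma_i$ is convex and $(1/\alpha_{\min})$-Lipschitz. Optimality of $\eta_0$ gives $\mathbb E[\gamma_i'(0)]=0$.

**Restricting $\eta$.** Let $H=32A\sigma_1R$ and $a_i=\langle\tilde s_i,w\rangle$. If all $|a_i|\le H$, monotonicity of the derivatives shows that (B.1) has a minimizer in $[-H,H]$. In general, clipping the $a_i$ to $[-H,H]$ changes the expectation, uniformly in $\eta$, by at most
$$\frac{\mathbb E[a_i^2]}{\alpha_{\min}H}\le\frac{4\sigma_1^2R^2}{\alpha_{\min}H}\le\frac\nu8 .$$
Restricting (B.1) to $|\eta|\le H$ therefore changes it by at most $\nu/4$.

**Subsampling.** Draw $S$ clients independently from $p$. Consider the largest deviation of their sample mean from the expectation in (B.1), over $\|w\|\le2R$ and $|\eta|\le H$. We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). It states that applying $L$-Lipschitz maps vanishing at zero to the terms of a Rademacher sum increases its expected absolute supremum by a factor of at most $2L$. Together with symmetrization and $\mathbb E\|\tilde s_i\|^2\le k\sigma_1^2$, it bounds the expected deviation by
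$$\frac{4(2R\sigma_1\sqrt k+H)}{\alpha_{\min}\sqrt S}\le\frac{4A\nu(2\sqrt k+32A)}{\sqrt S}.$$
This is at most $\nu/4$ for some $S=O(kA^4)$, so the server can select a sample with deviation at most $\nu/4$. If $n\le S$, it instead keeps all clients with their public weights.

**Rounding.** The server sends $g$ and $E$. For each retained client, it also sends $\tilde s_i$, $o_i$ and the two endpoints of the projection interval. These are $O((k+1)d+k\min\{n,kA^4\})$ numbers.

We have $\|g\|,\|\tilde s_i\|\le2L_2$. After fine rounding, the arguments of $\gamma_i$ are bounded in absolute value by $H'=H+5L_2R$. We may therefore truncate $o_i$ to $|o_i|\le2H'/\mu_t+1/\alpha_{\min}$ without changing the function. Also, $1/\mu_t\le1/(\alpha_{\min}\varepsilon)$ and $\nu\ge L_1R^2/(\kappa^2T^3)$.

Consequently, for a total rounding error of $\nu/2$, the ratio of range to required precision of every number is polynomial in $e^\iota$. Each number takes $O(\iota)$ bits. Rounding the endpoints outward keeps each $\gamma_i$ convex. The decoded function is a linear term plus a partial minimum of a jointly convex function, so it is convex. ∎

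## C Proof of Lemma 3

We use recursive regularization, following Allen-Zhu (2018) and Lan et al. (2023). Let $L=\max\{L_1,\beta\}$. Define $G_0=f^1+\tilde\psi+\frac\beta2\|\cdot-y\|^2$ on $\mathcal W$, and $G_0=+\infty$ elsewhere.

Consider the sum of a convex $L$-smooth function and a known closed convex function. With $j$ gradient queries in its domain, the accelerated method of Tseng (2008) reaches error $2L\Delta^2/j^2$ from initial distance $\Delta$ to a minimizer. If the sum is $\beta'$-strongly convex, then $\lceil400\sqrt{L/\beta'}\rceil$ queries reduce this distance by the factor $\gamma=1/200$.

Let $\beta_s=4^s\beta$, and let $S\ge1$ be the first index with $\beta_S\ge2L$. Put $z_0=y$. For $s=1,\dots,S$, apply this distance reduction to $G_{s-1}$, starting at $z_{s-1}$. Call the result $z_s$, and set
$$G_s=G_{s-1}+\tfrac{\beta_s}2\|\cdot-z_s\|^2 .$$
Since $G_s$ is $\beta_s$-strongly convex, the total number of queries is $O(\sqrt{L/\beta})$.

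Let $z_s^*$ minimize $G_s$, and put $\Delta=\|y-z_0^*\|$. Comparing $G_s$ at $z_s^*$ and $z_{s-1}^*$ gives $\|z_s-z_s^*\|\le\|z_s-z_{s-1}^*\|$. By induction,
$$\|z_s-z_s^*\|\le\gamma^s\Delta,\qquad\|z_{s+1}-z_s\|\le2\gamma^s\Delta .$$

Finally, let $z$ minimize $G_S$ with $f^1$ replaced by its linearization at $z_S$. Then $e'=\nabla f^1(z)-\nabla f^1(z_S)$ belongs to $\partial G_S(z)$. Strong convexity gives $\|z-z_S^*\|\le\|e'\|/\beta_S\le\frac12\|z-z_S\|$. Hence $\|z-z_S\|\le2\gamma^S\Delta$, and $\|z-z_s\|\le4\gamma^s\Delta$ for every $s$.

The vector $e=e'-\sum_{s=1}^S\beta_s(z-z_s)$ belongs to $\partial G_0(z)$, and
$$\|e\|\le5\beta\Delta\sum_{s\ge1}(4\gamma)^s=\tfrac5{49}\beta\Delta .$$
Moreover, $\|z-y\|\ge\Delta-\|z_1-z_0^*\|-\|z-z_1\|\ge(1-5\gamma)\Delta$. Thus $\|e\|\le\frac\beta4\|z-y\|$. Since $e-\nabla f^1(z)-\beta(z-y)$ is a subgradient of $\tilde\psi$ relative to $\mathcal W$ at $z$, inequality (2) follows. ∎

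## D Proof of Theorem 1

Write $\sigma=\sigma_{k+1}$. By (3), $\sigma^2/\mu\le\chi\sigma N/R$, and therefore
$$\beta\ge4\big(L_1/\kappa^2+\delta+\sigma^2/\mu\big).\tag{D.1}$$
If $\chi=0$, then $Q=\{\mathbf 1\}$, and we read $\sigma^2/\mu$ as zero throughout.

**Resources.** By Lemma 3 and (D.1), step 3 takes $O(\kappa)$ queries. An iteration therefore fits in $C_0$ rounds. The net can be chosen with at most $(3R/\varrho)^d$ points, so each broadcast takes $O(d\iota)$ bits. Lemma 2 covers step 2.

**The correction.** Fix $t$, and write $x=x_{t-1}$ and $\theta=\theta_t$. The function $h_q=f_q-f^1$ has a $\delta$-Lipschitz gradient. Define
$$m_q(u)=h_q(y)+\langle\nabla h_q(y),u-y\rangle-(1-\theta)f_q(x).$$
With $c^\circ=\mathbb E[\bar q_ic_i]-f^1(y)$, we have
$$m_q(u)=c^\circ+\langle g,u-y\rangle+\mathbb E\big[(q_i-\bar q_i)(c_i+\langle s_i,u-y\rangle)\big].$$
Lemma 1 and $\mu_t\ge\mu$ give, for all $u\in\mathcal W$,
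$$\max_q\Big\{m_q(u)-\frac{\mu_t}2\|q-\bar q\|_{\mathbb E}^2\Big\}-\frac{\sigma^2}\mu\|u-y\|^2\le c^\circ+\psi(u)\le\max_qm_q(u)+\frac{\sigma^2}\mu\|u-y\|^2.\tag{D.2}$$

**One iteration.** Define
$$V(\omega)=\max_q\Big\{f_q(\omega)-(1-\theta)f_q(x)-\frac{\mu_t}2\|q-\bar q\|_{\mathbb E}^2\Big\}.$$
Fix $u\in\mathcal W$, and put $a=\|z-y\|$ and $a'=\|u-z\|$. Smoothness of $h_q$ and the left side of (D.2), applied at $z$, give
$$V(z)\le f^1(z)+c^\circ+\psi(z)+(\delta/2+\sigma^2/\mu)a^2 .$$
Condition (2) and the accuracy of $\tilde\psi$ give
$$\psi(z)\le\psi(u)+\langle\nabla f^1(z),u-z\rangle+\tfrac\beta2\big(\|u-y\|^2-a^2-a'^2\big)+\tfrac\beta4aa'+2\nu .$$
Moving the linearization of $h_q$ from $y$ to $z$ gives
$$f^1(z)+\langle\nabla f^1(z),u-z\rangle+m_q(u)\le\ell_q^z(u)-(1-\theta)f_q(x)+\tfrac\delta2a^2+\delta aa' .$$

Combine these three inequalities with the right side of (D.2). By (D.1), the terms in $a$ and $a'$ total at most $-\frac\beta4a^2+\frac\beta2aa'-\frac\beta2a'^2\le0$. Hence
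$$V(z)\le\max_q\{\ell_q^z(u)-(1-\theta)f_q(x)\}+\beta\|u-y\|^2+2\nu.\tag{D.3}$$

Take $u=(1-\theta)x+\theta v_t$. The two roundings satisfy
$$V(x_t)\le V(z)+L_2\varrho,\qquad \ell_q^z(u)\le\ell_q^{x_t}(u)+3L_1R\varrho,$$
$$\|u-y\|^2\le\theta^2\|v_t-v_{t-1}\|^2+4R\varrho .$$
By (3), their total contribution to (D.3) is $\nu$. Convexity gives $\ell_q^{x_t}(u)\le(1-\theta)f_q(x)+\theta\ell_q^{x_t}(v_t)$. Thus, for a minimizer $\omega^*$ of $F$,
$$\begin{aligned}V(x_t)&\le\theta\max_q\ell_q^{x_t}(v_t)+\beta\theta^2\|v_t-v_{t-1}\|^2+3\nu\\&\le\theta F^*+\beta\theta^2\big(\|\omega^*-v_{t-1}\|^2-\|\omega^*-v_t\|^2\big)+3\nu .\end{aligned}\tag{D.4}$$
The second line uses strong convexity in the definition of $v_t$, together with $\ell_q^{x_t}\le F$.

**Summation.** Strong concavity in the definition of $q^t$ gives, for every $q\in Q$,
$$f_q(x_t)-(1-\theta_t)f_q(x_{t-1})\le V(x_t)+\frac{\mu_t}2\big(\|q-q^{t-1}\|_{\mathbb E}^2-\|q-q^t\|_{\mathbb E}^2\big).$$
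Insert (D.4), subtract $\theta_tF^*$, divide by $\theta_t^2$, and sum over $t$. The sum telescopes by the recursion for $\theta_t$ and because $\mu_t/\theta_t^2$ is constant. We obtain
$$f_q(x_N)-F^*\le\theta_N^2\beta R^2+\tfrac12\mu\chi^2+3N\nu\le20\varepsilon .$$
Maximizing over $q$ and using $\varepsilon_k(N)\le C\varepsilon_k(T)$ completes the proof. ∎

## E Proof of Theorem 2

We use the following bound (Vershynin, 2018, Theorem 4.4.5). If $X$ is an $m'\times m$ matrix of independent uniform signs, then
$$\Pr\big(\|X\|>C(\sqrt m+\sqrt{m'}+t)\big)\le2e^{-t^2}\qquad(t>0).\tag{E.1}$$

The first step shows that a short description of a matrix does not help to predict its product with a fresh vector. The proof adapts the multi-instance technique for algorithms with advice (see Chung et al., 2020).

**Lemma E.1.** *Let $G\in\{\pm1/\sqrt{m'}\}^{m'\times m}$ and $u\in\{\pm1/\sqrt m\}^m$ be uniform and independent. Let $M(G)\in\{0,1\}^B$, and let $W(M,u)$ take values in the unit ball of $\mathbb R^{m'}$. If $\epsilon>0$, $\Lambda\ge1$ and $B+m\Lambda\le c\,mm'\epsilon^2/\Lambda$, then*
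$$\Pr\big(\langle W(M(G),u),Gu\rangle>\epsilon\big)\le3e^{-\Lambda}.$$

*Proof.* Call this probability $\pi$. Let $u^1,\dots,u^m$ be independent copies of $u$, forming the columns of a matrix $U$. By Jensen's inequality, $\pi^m$ is at most the probability that the event holds for all $m$ copies with the same $G$. By (E.1), $\Pr(\|U\|^2>C\Lambda)\le2e^{-m\Lambda}$.

Fix $U$ with $\|U\|^2\le C\Lambda$, and fix a string $M$. Let $W$ be the matrix with columns $W(M,u^j)$. Then
$$\sum_j\langle W(M,u^j),Gu^j\rangle=\langle G,WU^\top\rangle,\qquad\|WU^\top\|_F^2\le Cm\Lambda .$$
By Hoeffding's inequality, this sum exceeds $m\epsilon$ with probability at most $\exp(-mm'\epsilon^2/(2C\Lambda))$. By hypothesis, a union bound over the $2^B$ strings gives probability at most $e^{-m\Lambda}$. Hence $\pi^m\le3e^{-m\Lambda}$. ∎

We may assume $\bar\chi>0$. Choose a refinement with $n_0$ clients and radius $\chi_0\ge\bar\chi/2$, attained at $q^*$. Put $w_i=|q_i^*-1|/\chi_0$, so that $\mathbb E[w_i^2]=1$.

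**Random data.** Set $D=T+1$, $m=r/D$ and $m'=\lfloor d/D\rfloor-m$. Then $m'\ge m$ and $m'\ge d/(4D)$. Divide $\omega$ into blocks $\omega_l\in\mathbb R^m$ and $\omega_l'\in\mathbb R^{m'}$ for $l\in[D]$, ignoring leftover coordinates.

Draw independent pairs $(G_l,u_l)$ as in Lemma E.1, and put $u_l'=G_lu_l$. Let $\mathcal G$ be the event that $\|G_l\|\le C_1$ and $\|u_l'\|\ge1/2$ for all $l$. The variable $\|u_l'\|^2$ has mean one and variance at most $2/m'$. For a suitable $C_1$, (E.1) and Chebyshev's inequality give
$$\Pr(\mathcal G^c)\le D(2e^{-m}+4/m')\le0.1 .$$
The last step holds because (4) implies $r\ge T^6\log^2(n\kappa)/c$.

**The losses.** Put $C_2=\sqrt{1+C_1^2}$, $a=R/(2C_2\sqrt D)$ and $\epsilon=a/(8DR)$. Define
$$x_0'=a,\qquad x_l=\langle u_l,\omega_l\rangle,\qquad x_l'=\langle u_l',\omega_l'\rangle,$$
$$f^0(\omega)=\frac{L_1}{2C_2^2}\sum_{l=1}^D(x_{l-1}'-x_l-2\epsilon R)_+^2,\qquad e(\omega)=(\omega_l-G_l^\top\omega_l')_{l\in[D]}\in\mathbb R^r .$$
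Split client $i\in[n_0]$ into the $2r$ clients $(i,j,\pm)$, $j\in[r]$, with losses
$$f^{(i,j,\pm)}(\omega)=f^0(\omega)\pm\frac{\sigma w_i\sqrt r}{C_2}\,e_j(\omega).$$
The linear term of each client involves just one column of one matrix $G_l$.

The summands of $f^0$ use disjoint blocks, so on $\mathcal G$ all losses are convex and $L_1$-smooth. They differ by linear functions, so $\delta=0$. The gradient covariance is the constant quadratic form $\omega\mapsto\sigma^2\|e(\omega)\|^2/C_2^2$. It has rank $r$, and on $\mathcal G$ its norm is at most $\sigma^2$.

**The optimality gap.** Work on $\mathcal G$. The point with $\omega_l'=au_l'/\|u_l'\|^2$ and $\omega_l=G_l^\top\omega_l'$ has squared norm at most $4DC_2^2a^2=R^2$. At this point $x_l=x_l'=a$ and $e=0$, so $F^*\le0$.

Now take any $\omega$. In each pair $(i,j,\pm)$, give weight $\max\{q_i^*,1\}$ to the client with the larger loss and weight $\min\{q_i^*,1\}$ to the other. These weights are admissible. Since $x_l-x_l'=\langle u_l,\omega_l-G_l^\top\omega_l'\rangle$ and $\|u_l\|_\infty=1/\sqrt m$, we obtain
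$$F(\omega)\ge f^0(\omega)+\frac{\sigma\chi_0}{2C_2\sqrt r}\|e(\omega)\|_1\ge f^0(\omega)+\frac{\sigma\chi_0}{2C_2\sqrt D}\sum_l|x_l-x_l'| .$$
If $x_D\le\epsilon R$, then
$$\sum_{l=1}^D(x_{l-1}'-x_l-2\epsilon R)+\sum_{l=1}^{D-1}(x_l-x_l')=a-x_D-2D\epsilon R\ge a/2 .$$
One of these two sums is at least $a/4$. Applying Cauchy–Schwarz if it is the first, we conclude that
$$F(\omega)-F^*\ge\min\Big\{\frac{L_1a^2}{32C_2^2D},\frac{\sigma\chi_0a}{8C_2\sqrt D}\Big\}\ge c\min\Big\{\frac{L_1R^2}{T^2},\frac{\bar\chi\sigma R}T\Big\}.\tag{E.2}$$

**One link per round.** Consider an *ideal execution* in which the queries of round $t$ are answered using only the first $t$ summands of $f^0$ and the client's linear term. Fix the shared randomness. Induction on $t$ gives two facts.

- The server's messages in rounds $1,\dots,t$ depend only on $G_1,\dots,G_D$ and $u_1,\dots,u_{t-1}$.
- A client's queries in round $t$ depend only on its received messages, its own matrix column, $u_1,\dots,u_t$, and $u_1',\dots,u_{t-1}'$.

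Let $\Lambda=\log(100n\kappa TD)$. Since $n\ge2D$, we have $\Lambda=O(\log(n\kappa))$.

Fix a query of round $t$ and an index $l\ge t$, and condition on every pair other than $(G_l,u_l)$. The client's messages, together with its column if that column belongs to $G_l$, form a string $M(G_l)$ of at most $B=bT+m'$ bits. This string does not depend on $u_l$. The query is a function of $M(G_l)$ and $u_l$. Furthermore,
$$B+m\Lambda\le(b+d)T\Lambda,\qquad mm'\epsilon^2\ge c\,rd/T^5 .$$
If the constant in (4) is small enough, Lemma E.1 applies to $W=\omega_l'/R$. It gives $\Pr(x_l'>\epsilon R)\le3e^{-\Lambda}$ at this query.

For $l>t$, the query is independent of $u_l$. Hoeffding's inequality and (4) then give
$$\Pr(|x_l|>\epsilon R)\le2e^{-m\epsilon^2/2}\le2e^{-\Lambda}.$$
The same bound holds for $x_D$ at the output, which is independent of $u_D$.

There are at most $n\kappa T$ queries. By a union bound, none of these events occurs with probability at least $0.9$. In that case, every omitted summand has zero value and zero gradient at every query. The real and ideal executions then coincide, and the output has $x_D\le\epsilon R$.

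Thus, with probability at least $0.8$, the event $\mathcal G$ holds and the output satisfies (E.2). By averaging, some fixed instance in $\mathcal G$ makes the output satisfy (E.2) with probability at least $1/2$. ∎

## F Proof of Theorem 3

**Upper bounds.** With the other parameters fixed, $\iota=O(\log d)$ and $A=O(1)$, uniformly over refinements. Theorem 1 with $k=d$ proves the upper bound in (b). With $k=0$, it proves the upper bound in (a) when the minimum equals $\bar\chi\sigma R/T$.

For the remaining case, we verify that the known rate $O(L_1R^2/T^2)$ survives rounding. Take $N=T$ and $\varrho=R/T^3$, and keep step 1 of Algorithm 1. Let $v_t$ minimize $\max_q\ell_q^y(v)+L_1\theta_t\|v-v_{t-1}\|^2$ over $\mathcal W$, and set $x_t=(1-\theta_t)x_{t-1}+\theta_tv_t$. Smoothness and convexity give
$$F(x_t)\le(1-\theta_t)F(x_{t-1})+\theta_t\max_q\ell_q^y(v_t)+L_1\theta_t^2\|v_t-v_{t-1}\|^2+4L_1R\varrho .$$
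Telescoping as in Appendix D yields $F(x_T)-F^*\le8L_1R^2/T^2$, with bandwidth $O(d\log T)$.

**Lower bounds.** It suffices to establish each of the three terms separately. Choose multiples $r$ of $T+1$ with $r\to\infty$ and $r=o(d)$, and use the refinement with $n=2rn_0$ clients. In case (a), we can also arrange that $b+d=o(rd/\log^2d)$. Theorem 2 then gives the last term. Its instance has gradients of norm $O(\sqrt d)$, so $L_2\le d$ for large $d$. The other two terms hold at any bandwidth, as follows.

*The term $\delta R^2/T^2$.* The usual alternating chain need not have small gradient covariance, so we add private directions. Divide the clients into $J=2r$ types of equal total weight. Let $D=T+1$, $a=R/\sqrt D$ and $\epsilon=a/(8D)$.

Draw a uniformly random orthonormal frame $(u_l,w_{j,l})_{l\in[D],j\in[J]}$. Write $x_l=\langle u_l,\omega\rangle$ and $y_{j,l}=\langle w_{j,l},\omega\rangle$, with $x_0=a$ and $y_{j,0}=0$. Type $j$ has loss $\frac\delta8\|\tau_j\|^2$, where
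$$\tau_{j,l}=\big((x_{l-1}-y_{j,l-1})-(x_l+y_{j,l})-2\epsilon\big)_+ .$$
The gradients of these $D$ affine arguments are orthogonal and have norm at most 2. Each loss is therefore convex and $\delta$-smooth, and each difference has a $\delta$-Lipschitz gradient. All losses vanish at $a\sum_lu_l\in\mathcal W$.

Let $\bar\tau$ be the same vector with all $y$ coordinates set to zero. On $\mathcal W$,
$$\|\tau_j-\bar\tau\|\le2\|y_j\|,\qquad\|\tau_j\|\le3R,\qquad\sum_j\|y_j\|^2\le R^2 .$$
Along a unit direction with private coordinates $y_j'$, the derivative of the loss of type $j$ differs from a quantity independent of $j$ by at most $\frac\delta4(4\|y_j\|+6R\|y_j'\|)$. Taking the root mean square over $j$ shows that $\sigma_1\le3\delta R/\sqrt J$. This is at most $\sigma$ for large $d$.

If $x_D\le\epsilon$, then $\sum_l\bar\tau_l\ge a/2$, and hence $\|\bar\tau\|\ge R/(2D)$. Since $\mathbf 1\in Q$, Minkowski's inequality gives, for $J\ge64D^2$,
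$$F(\omega)-F^*\ge\frac\delta8\Big(\frac R{2D}-\frac{2R}{\sqrt J}\Big)^2\ge\frac{\delta R^2}{128D^2}.$$

Consider the ideal execution that uses the first $t$ summands in round $t$. A query of type $j$ in that round depends only on the frame vectors with index $l<t$ and on $u_t+w_{j,t}$. Conditional on these, each of the vectors $u_l-w_{j,l}$ for $l\ge t$, and $u_l+w_{j,l}$ for $l>t$, is uniform on a sphere of radius $\sqrt2$ in dimension $d-o(d)$. By Chebyshev's inequality, its inner product with the query exceeds $\epsilon$ in absolute value with probability $O(1/d)$. The same holds for $u_D$ and the output.

There are $o(d)$ such events. With probability $1-o(1)$, the real and ideal executions therefore coincide and the output has $x_D\le\epsilon$. Averaging over the frame proves the bound.

*The term $L_1R^2/(\kappa T)^2$.* This is the standard parallel chain. Use $D=\kappa T+1$, with $a$ and $\epsilon$ defined from $D$ as above, and give every client the loss $\frac{L_1}8\|\bar\tau\|^2$. This loss is convex and $L_1$-smooth, and there is no heterogeneity.

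Number each client's query slots by $s=1,\dots,\kappa T$. In the ideal execution, answer slot $s$ using the first $s$ summands. The query in that slot then depends only on $u_1,\dots,u_{s-1}$. The same union bound shows that, with probability $1-o(1)$, the two executions coincide and the output has $x_D\le\epsilon$. Its error is then at least $L_1R^2/(32D^2)$. ∎
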